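# A Short Convergence Proof for Compressed Over-parameterized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), clients train a common model by sending updates, rather than data, to a server. The COFL-MAC scheme compresses these updates, adds them over a multiple access channel (MAC), and reconstructs their average up to a relative error $\epsilon$. Its main theorem states that a wide two-layer ReLU network trained in this way converges exponentially, with a rate constant $\gamma\in(0.44,0.82)$. We give a short, self-contained proof. The idea is that all aggregate gradients met during one round are close, in relative terms, to a single vector, so one inner product gives the decrease of the loss. The proof uses the original order of width, allows a larger step size, and gives every $\gamma<2(1-\epsilon)$ for every $\epsilon<1$. This threshold is sharp. Hence the original range of constants is attained for all $\epsilon<0.78$, and cannot be attained for larger $\epsilon$.

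## 1 Introduction

Large models make communication a main cost of FL. Suppose that $C$ clients hold $D$ samples in total, and that client $c$ has loss $\mathcal L_c$. Their common task is

$$\min_{\mathbf W}\ \mathcal L(\mathbf W)=\sum_{c=1}^C\mathcal L_c(\mathbf W).\tag{1}$$

Under federated averaging (FedAvg), due to McMahan et al. (2017), each client takes $K$ gradient steps and the server averages the resulting increments. A convergence proof for compressed FedAvg on a ReLU network must control three effects: activations flip, clients drift apart, and the server receives an inexact average.

### 1.1 Over-parameterized FL and the NTK

Neural tangent kernel (NTK) analysis (Jacot et al., 2018; Du et al., 2018) uses the fact that the Jacobian of a wide network changes little during training. Huang et al. (2021) extended this analysis to uncompressed FedAvg. They follow the predictions, introduce an asymmetric Gram matrix for every local step, and split the change in the loss into four terms.

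### 1.2 Compressed FL over a MAC

The paper *Compressed Over-parameterized Federated Learning for Multiple Access Channels*, cited below as [COFL], adds compression to that framework. Let $\lambda$ and $\kappa$ be the least eigenvalue and the condition number of the initial Gram matrix. Theorem 1 of [COFL] takes width $M=\Omega(\lambda^{-4}D^4\log(D/\rho))$ and local step size $\eta=\mathcal O(\lambda/(\kappa KD^2))$. Its proof imposes the same bound on $\eta_g\eta$, where $\eta_g$ is the server step size. The assertion is that, with probability at least $1-\rho$ over the initialization, the predictions $\mathbf y(t)$ and labels $\mathbf y$ satisfy

$$\|\mathbf y(t)-\mathbf y\|^2\le\Big(1-\gamma\,\frac{\eta_g\eta\lambda K}{C}\Big)^t\,\|\mathbf y(0)-\mathbf y\|^2\tag{2}$$

for all $t\ge0$, with $\gamma\in(0.44,0.82)$. The analysis there comprises thirteen lemmas, three claims and a proposition.

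### 1.3 Contributions

We work with the weights instead of the predictions, and treat all three effects as relative errors in one vector.

- We prove (2) with two short lemmas and one induction. The only outside tools are the Chernoff and Hoeffding bounds. The proof needs no time-varying Gram matrix, no convergence of local training, and no second-order expansion of the loss.
- We obtain every $\gamma<2(1-\epsilon)$ at the same order of width, with a step size larger by a factor of order $D\sqrt\kappa/\lambda$.
- We show that $2(1-\epsilon)$ cannot be improved. Although [COFL] allows all $\epsilon\in(0,1)$, its claim that $\gamma>0.44$ is false for $\epsilon\ge0.78$. We prove that claim for every smaller $\epsilon$, and exponential convergence for every $\epsilon<1$.

Section 2 describes the setting, Section 3 proves the theorem, and Section 4 discusses sharpness and earlier work. Section 5 concludes.

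**Notation**: We regard weight matrices as vectors, so $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ always denote the Euclidean (Frobenius) inner product and norm. The $m$-th column of $\mathbf W$ is $\mathbf w_m$. We write $[D]=\{1,\dots,D\}$ and $\phi(z)=\max\{z,0\}$.

## 2 The COFL-MAC Setup

### 2.1 Network and NTK Framework

The samples $(\mathbf x_i,y_i)\in\mathbb R^N\times\mathbb R$, $i\in[D]$, satisfy $\|\mathbf x_i\|=1$. The clients hold the parts $\mathcal S_1,\dots,\mathcal S_C$ of an arbitrary partition of $[D]$. For $\mathbf W\in\mathbb R^{N\times M}$, the outputs, residuals and local losses are

$$f_i(\mathbf W)=\frac1{\sqrt M}\sum_{m=1}^Mb_m\phi(\mathbf x_i^T\mathbf w_m),\qquad r_i(\mathbf W)=f_i(\mathbf W)-y_i,\qquad \mathcal L_c=\frac12\sum_{i\in\mathcal S_c}r_i^2.$$

Thus $\mathcal L=\frac12\|\mathbf r\|^2$. The signs $b_m$ are uniform on $\{-1,+1\}$ and stay fixed. The initial weights $\mathbf U(0)$ have columns $\mathbf u_m(0)\sim\mathcal N(0,\mathbf I_N)$. All these variables are independent.

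As usual, $\nabla f_i(\mathbf W)$ has columns $M^{-1/2}b_m\mathbf x_i\mathbf 1\{\mathbf x_i^T\mathbf w_m>0\}$, and $\nabla\mathcal L_c=\sum_{i\in\mathcal S_c}r_i\nabla f_i$. Along a segment, each preactivation $\mathbf x_i^T\mathbf w_m$ either vanishes identically or vanishes at most once. So the chain rule holds outside finitely many points of the segment, and

$$\mathcal L(\mathbf U+\mathbf V)-\mathcal L(\mathbf U)=\int_0^1\langle\nabla\mathcal L(\mathbf U+s\mathbf V),\mathbf V\rangle\,ds.\tag{3}$$

Likewise, each $f_i$ is 1-Lipschitz, because $\|\nabla f_i\|\le1$.

The initial Gram matrix has entries $H_{ij}(0)=\langle\nabla f_i(\mathbf U(0)),\nabla f_j(\mathbf U(0))\rangle$. Its extreme eigenvalues are $\lambda>0$ and $\kappa\lambda$, which means that

$$\sqrt\lambda\,\|\mathbf v\|\le\Big\|\sum_iv_i\nabla f_i(\mathbf U(0))\Big\|\le\sqrt{\kappa\lambda}\,\|\mathbf v\|\qquad\text{for all }\mathbf v\in\mathbb R^D.\tag{4}$$

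Note that $\lambda\le H_{11}(0)\le1\le\kappa$.

### 2.2 Communication Framework

In round $t$, client $c$ computes

$$\mathbf W_c^0=\mathbf U(t),\qquad\mathbf W_c^{k+1}=\mathbf W_c^k-\eta\nabla\mathcal L_c(\mathbf W_c^k)\quad(0\le k<K).$$

It transmits $\mathbf A(\mathbf W_c^K-\mathbf U(t))$, where $\mathbf A$ is a common sensing matrix. The channel adds the transmissions, so the server learns $\mathbf A\Delta\mathbf U(t)$, where

$$\Delta\mathbf U(t)=\frac1C\sum_c\big(\mathbf W_c^K-\mathbf U(t)\big)=-\frac\eta C\sum_{k=0}^{K-1}\sum_c\nabla\mathcal L_c(\mathbf W_c^k).\tag{5}$$

A decoder, such as orthogonal matching pursuit (OMP), returns an estimate $\Delta\widehat{\mathbf U}(t)$. The server then sets

$$\mathbf U(t+1)=\mathbf U(t)+\eta_g\Delta\widehat{\mathbf U}(t).$$

Algorithm 1 of [COFL] is the case $\eta_g=1$. The predictions are $y_i(t)=f_i(\mathbf U(t))$.

## 3 Convergence Analysis of the COFL-MAC Scheme

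We state the recovery condition and two lemmas, and then prove the theorem. The lemmas are proved in Appendix B.

### 3.1 Reconstruction Error

We use only the following property of the sensing matrix and the decoder.

**Assumption 1.** *For some $\epsilon\in[0,1)$, every round satisfies*

$$\|\Delta\widehat{\mathbf U}(t)-\Delta\mathbf U(t)\|\le\epsilon\,\|\Delta\mathbf U(t)\|.\tag{6}$$

The recovery condition (19) of [COFL], which its proof applies in every round, requires this bound for each column separately. Squaring and summing over the columns gives (6). The error may be biased and may depend on the whole past. Section 4.2 covers decoders that sometimes fail.

### 3.2 Stability around the Initialization

Fix $\rho\in(0,1)$, and put

$$\ell=\log\frac{3D}\rho+\frac{\|\mathbf y\|^2}D,\qquad R=\Big(\frac\ell M\Big)^{1/4},\qquad\mathcal B_0=\Big\{\mathbf W:\|\mathbf W-\mathbf U(0)\|^2\le\frac\ell R\Big\}.$$

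Under the usual convention of bounded labels, $\ell=\mathcal O(\log(3D/\rho))$. The next lemma is the only probabilistic step of the proof.

**Lemma 1.** *With probability at least $1-\rho$,*

$$\|\mathbf r(\mathbf U(0))\|^2\le3D\ell,\qquad\|\nabla f_i(\mathbf W)-\nabla f_i(\mathbf U(0))\|^2\le3R\quad\text{for all }i\in[D],\ \mathbf W\in\mathcal B_0.\tag{7}$$

### 3.3 Deviation of Local and Global Gradients

Given a global model $\mathbf U$ with residual $\mathbf r=\mathbf r(\mathbf U)$, define

$$\mathbf G=\sum_ir_i\nabla f_i(\mathbf U(0)),\qquad\omega=\frac{\alpha\|\mathbf r\|}{\sqrt{\kappa D}},\qquad\mathcal B=\{\mathbf W:\|\mathbf W-\mathbf U\|\le\omega\},\tag{8}$$

where $\alpha\in(0,1]$ is a tolerance. By (4), $\|\mathbf G\|\ge\sqrt\lambda\|\mathbf r\|$. The second lemma says that wherever the clients are in $\mathcal B$, their gradients add up to nearly $\mathbf G$.

**Lemma 2.** *Suppose that (7) holds, $3RD\le\alpha^2\lambda$, and $\mathcal B\subseteq\mathcal B_0$. Then for all $\mathbf W_1,\dots,\mathbf W_C\in\mathcal B$, we have $\|\nabla\mathcal L_c(\mathbf W_c)\|\le2\sqrt D\|\mathbf r\|$ for each $c$, and*

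$$\Big\|\sum_c\nabla\mathcal L_c(\mathbf W_c)-\mathbf G\Big\|\le3\alpha\|\mathbf G\|.\tag{9}$$

We use (9) twice. With distinct points, it controls the local steps. With equal points, it controls the integrand in (3).

### 3.4 Convergence Result

**Theorem 1.** *Let Assumption 1 hold, let $0<\gamma<2(1-\epsilon)$, and set*

$$\alpha=\min\Big\{\frac\gamma4,\ \frac{2(1-\epsilon)-\gamma}{24}\Big\}.$$

*With probability at least $1-\rho$ over the initialization, the following is true. If $\lambda>0$ and*

$$M\ge\frac{81D^4\ell}{\alpha^8\lambda^4},\qquad\max\{1,\eta_g\}\,\eta\le\frac{\alpha}{4KD\sqrt\kappa},\tag{10}$$

*then (2) holds for all $t\ge0$.*

*Proof.* Assume (7). The width condition is exactly $3RD\le\alpha^2\lambda$. Put $h=\eta_g\eta K/C$. We prove (2) by induction, together with

$$\alpha\sqrt\lambda\,\|\mathbf U(t)-\mathbf U(0)\|+\|\mathbf r(\mathbf U(t))\|\le\|\mathbf r(\mathbf U(0))\|.\tag{11}$$

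Both hold at $t=0$. Suppose they hold at $t$. Use the notation (8) with $\mathbf U=\mathbf U(t)$, and write $\mathbf V=\mathbf U(t+1)-\mathbf U$ and $\mathbf r^+=\mathbf r(\mathbf U+\mathbf V)$. If $\mathbf r=0$, then no client moves and (6) gives $\mathbf V=0$. So assume $\mathbf r\ne0$.

*Step 1: the round takes place inside $\mathcal B$.* Since $\alpha\sqrt\lambda\,\omega\le\|\mathbf r\|$, inequality (11) shows that every $\mathbf W\in\mathcal B$ satisfies

$$\|\mathbf W-\mathbf U(0)\|^2\le\frac{\|\mathbf r(\mathbf U(0))\|^2}{\alpha^2\lambda}\le\frac{3D\ell}{\alpha^2\lambda}\le\frac\ell R.$$

Hence $\mathcal B\subseteq\mathcal B_0$, and Lemma 2 applies. By (10), a local step from a point of $\mathcal B$ has length at most

$$2\eta\sqrt D\|\mathbf r\|\le\frac{\omega}{2K\max\{1,\eta_g\}}.$$

The $K$ successive steps therefore never leave $\mathcal B$, and $\eta_g\|\Delta\mathbf U(t)\|\le\omega/2$. By (6), $\|\mathbf V\|\le\omega$, so the segment from $\mathbf U$ to $\mathbf U+\mathbf V$ also lies in $\mathcal B$.

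*Step 2: the loss contracts.* Define

$$\mathbf P=\frac1K\sum_{k=0}^{K-1}\sum_c\nabla\mathcal L_c(\mathbf W_c^k),\qquad\mathbf Q=\int_0^1\nabla\mathcal L(\mathbf U+s\mathbf V)\,ds,\qquad\widehat{\mathbf P}=-\frac{\mathbf V}h.$$

Both $\mathbf P$ and $\mathbf Q$ are averages of sums covered by (9), so both lie within $3\alpha\|\mathbf G\|$ of $\mathbf G$. By (5) and (6), $\|\widehat{\mathbf P}-\mathbf P\|\le\epsilon\|\mathbf P\|\le(\epsilon+3\alpha)\|\mathbf G\|$. Our choice of $\alpha$ ensures $\epsilon+12\alpha\le1-\gamma/2$. Thus

$$\|\widehat{\mathbf P}-\mathbf G\|\le(\epsilon+6\alpha)\|\mathbf G\|,\qquad\|\widehat{\mathbf P}\|\le2\|\mathbf G\|,$$

and the Cauchy–Schwarz inequality gives

$$\langle\mathbf Q,\widehat{\mathbf P}\rangle=\|\mathbf G\|^2+\langle\mathbf G,\widehat{\mathbf P}-\mathbf G\rangle+\langle\mathbf Q-\mathbf G,\widehat{\mathbf P}\rangle\ge(1-\epsilon-12\alpha)\|\mathbf G\|^2\ge\frac\gamma2\|\mathbf G\|^2.$$

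By (3),

$$\|\mathbf r\|^2-\|\mathbf r^+\|^2=2h\langle\mathbf Q,\widehat{\mathbf P}\rangle\ge\gamma h\|\mathbf G\|^2\ge\gamma h\lambda\|\mathbf r\|^2.\tag{12}$$

This proves (2) at $t+1$.

*Step 3: the decrease pays for the movement.* Using $\|\mathbf V\|\le2h\|\mathbf G\|$, $\alpha\le\gamma/4$ and $\sqrt\lambda\le\|\mathbf G\|/\|\mathbf r\|$, and then (12), we get

$$\alpha\sqrt\lambda\,\|\mathbf V\|\le\frac{\gamma h\|\mathbf G\|^2}{2\|\mathbf r\|}\le\frac{\|\mathbf r\|^2-\|\mathbf r^+\|^2}{2\|\mathbf r\|}\le\|\mathbf r\|-\|\mathbf r^+\|.$$

Adding this to (11) and applying the triangle inequality proves (11) at $t+1$. $\square$

For fixed $\epsilon$ and $\gamma$, the width in (10) has the order stated in [COFL]. The step sizes of [COFL] are covered because $\lambda/(\kappa D^2)\le1/(D\sqrt\kappa)$. For every $\epsilon<0.78$, we may choose $\gamma\in(0.44,0.82)$, which gives Theorem 1 of [COFL].

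For $\epsilon<0.59$, we may even take $\gamma=0.82$, the value that [COFL] claims for uncompressed FL. The case $\epsilon=0$, $\gamma=1/2$ gives the convergence theorem of Huang et al. (2021).

## 4 Discussions

### 4.1 Impact of the Reconstruction Error

A single sample shows that the threshold $2(1-\epsilon)$ is optimal. Take $D=C=K=\eta_g=1$, with input $\mathbf x$ and label $y=1$. Every column of every update is then a multiple $a\mathbf x$. Suppose that it is decoded as $a\widehat{\mathbf x}$ for a fixed vector $\widehat{\mathbf x}$. The relative error of every nonzero column is then $\|\widehat{\mathbf x}-\mathbf x\|$.

**Proposition 1.** *In this setting, for every width, step size and initialization,*

$$|y(1)-y|^2\ge\big(1-2|\mathbf x^T\widehat{\mathbf x}|\,\eta\lambda\big)\,|y(0)-y|^2.$$

*Consequently:*

*(a) For each $\epsilon\in[0,1)$, some decoder satisfying (6) violates (2) for every $\gamma>2(1-\epsilon)$, with probability $1-2^{-M}$.*

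*(b) For a suitable input, one iteration of OMP with a Gaussian sensing matrix satisfies (6) columnwise with $\epsilon=0.92$, but violates (2) for every $\gamma\ge0.33$. This happens with probability tending to one as $N,M\to\infty$.*

Thus $\gamma>0.44$ cannot be guaranteed once $\epsilon\ge0.78$. The discrepancy with [COFL] comes from its equations (43) and (B23). They use a bound on the norm of the decoded update as if that update were $1+\epsilon$ times the true one.

The lost speed can be restored by rescaling. Apply Theorem 1 with server step $\eta_g/(1-\epsilon)$ and constant $0.82(1-\epsilon)$. The resulting contraction factor is $1-0.82\,\eta_g\eta\lambda K/C$, for any $\epsilon<1$.

### 4.2 Impact of Decoding Failures

Assumption 4 of [COFL] attaches a failure probability to recovery. Our induction is deterministic once (7) holds, so it proves (2) up to the first round in which (6) fails. If round $t$ fails with probability $p_t$, then (2) holds for all $t\le T$ with probability at least $1-\rho-\sum_{t<T}p_t$. No independence is needed, and $T=\infty$ is allowed.

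Some such correction is necessary. A decoder that returns zero in round 0 with probability $p_0$ makes no progress on that event, whatever the width.

### 4.3 Related Works

**Centralized training**: Counting activation flips by Gaussian anti-concentration is the method of Du et al. (2018), and Song & Yang (2019) obtained width of order $D^4/\lambda^4$ up to logarithms. Lemma 1 is a version of this standard estimate on a Frobenius ball, as in Oymak & Soltanolkotabi (2020). The potential (11) and the averaging of derivatives along a step come from Oymak & Soltanolkotabi (2019). These works have neither local steps nor compression.

**Over-parameterized FL**: Huang et al. (2021) is the closest uncompressed result. We take from it the idea of bounding the drift from the last global model by the current residual. Its asymmetric Gram matrix is also used by Yue et al. (2022). Deng et al. (2022) work in weight space for deep ReLU networks, and their semi-Lipschitz gradient bound is the nearest relative of Lemma 2. Their proof also uses an imported semi-smoothness theorem and the decrease of the local losses, and its width grows with the sixteenth power of the local sample size. Here (9) replaces both ingredients. Song et al. (2023) treat a different, multi-layer architecture without compression.

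**Inexact gradients**: It is classical that a gradient with relative error below one remains a descent direction (Polyak, 1987). Ajalloeian & Stich (2020) derive linear rates for biased and compressed gradients of smooth functions under the Polyak–Łojasiewicz condition. The ReLU loss is not smooth. Our simplification is to compare both the update and the slope of the loss along the update with the same vector $\mathbf G$, which makes a smoothness inequality unnecessary.

## 5 Conclusions and Future Work

Exponential convergence of COFL-MAC follows from one relative-error estimate, applied to the clients' steps and to the server's step. The argument also identifies $2(1-\epsilon)$ as the sharp threshold for the rate constant. As in [COFL], accurate recovery is a hypothesis. It would be useful to find conditions on the data under which the updates are provably compressible enough for (6) to hold with few measurements.

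## APPENDIX

**Roadmap:** Appendix A recalls two textbook tail bounds. Appendix B contains the proofs of Lemmas 1 and 2, and of Proposition 1, which Theorem 1 does not use.

## A Concentration Inequalities

**Chernoff bound.** If $\mathbb E e^{sX}\le e^{s^2/2}$ for all real $s$, then $P[X^2>2a]\le2e^{-a}$ for all $a>0$.

**Hoeffding's inequality** (Hoeffding, 1963). If $X$ is a sum of $M$ independent variables with values in $[0,1]$, then $P[X\ge\mathbb EX+Ma]\le e^{-2Ma^2}$ for all $a>0$.

## B Proofs of the Lemmas and the Proposition

**Proof of Lemma 1**

Let $\ell_0=\log(3D/\rho)$ and $z_{im}=\mathbf x_i^T\mathbf u_m(0)$. For fixed $i$, the $z_{im}$ are independent standard Gaussians, and

$$\mathbb Ee^{sb_m\phi(z_{im})}=\mathbb E\cosh(s\phi(z_{im}))\le\mathbb E\cosh(sz_{im})=e^{s^2/2}.$$

By independence and the Chernoff bound, $f_i(\mathbf U(0))^2\le2\ell_0$ except with probability $2e^{-\ell_0}$.

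Also $P[|z_{im}|\le R]\le2R/\sqrt{2\pi}\le R$. Hence at most $2MR$ indices $m$ have $|z_{im}|\le R$, except with probability $e^{-\ell_0}$. This is trivial for $R>1$. For $R\le1$, it follows from Hoeffding's inequality, since $MR^2\ge MR^4=\ell\ge\ell_0$.

Both properties hold for all $i$ with probability at least $1-3De^{-\ell_0}=1-\rho$. On this event,

$$\|\mathbf r(\mathbf U(0))\|^2\le\big(\sqrt{2D\ell_0}+\|\mathbf y\|\big)^2\le3\big(D\ell_0+\|\mathbf y\|^2\big)=3D\ell.$$

Finally, $\|\nabla f_i(\mathbf W)-\nabla f_i(\mathbf U(0))\|^2$ is the fraction of neurons whose activation on $\mathbf x_i$ has flipped. A flipped neuron has $|z_{im}|\le\|\mathbf w_m-\mathbf u_m(0)\|$, so either $|z_{im}|\le R$ or $\|\mathbf w_m-\mathbf u_m(0)\|>R$. There are at most $2MR$ neurons of the first kind. For $\mathbf W\in\mathcal B_0$, there are at most $(\ell/R)/R^2=MR$ of the second kind. The fraction is therefore at most $3R$. $\square$

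**Proof of Lemma 2**

For $i\in\mathcal S_c$, put $v_i=r_i(\mathbf W_c)$. Each $f_i$ is 1-Lipschitz, so $\|\mathbf v-\mathbf r\|\le\sqrt D\,\omega=\alpha\|\mathbf r\|/\sqrt\kappa$. In particular, $\sum_i|v_i|\le\sqrt D\|\mathbf v\|\le2\sqrt D\|\mathbf r\|$. This gives the first assertion, because $\|\nabla f_i\|\le1$. Next,

$$\sum_c\nabla\mathcal L_c(\mathbf W_c)-\mathbf G=\sum_c\sum_{i\in\mathcal S_c}v_i\big(\nabla f_i(\mathbf W_c)-\nabla f_i(\mathbf U(0))\big)+\sum_i(v_i-r_i)\nabla f_i(\mathbf U(0)).$$

Apply (7) to the first term and (4) to the second. The norm of the sum is at most

$$2\sqrt{3RD}\,\|\mathbf r\|+\sqrt{\kappa\lambda}\,\|\mathbf v-\mathbf r\|\le3\alpha\sqrt\lambda\,\|\mathbf r\|\le3\alpha\|\mathbf G\|.\qquad\square$$

**Proof of Proposition 1**

Write $r=y(0)-y$ and $r^+=y(1)-y$. Exactly $\lambda M$ neurons are initially active. Each of them moves by $-\eta rb_m\widehat{\mathbf x}/\sqrt M$, and the others stay fixed. Since $\phi$ is 1-Lipschitz, $|r^+-r|\le\eta\lambda|\mathbf x^T\widehat{\mathbf x}|\,|r|$. The stated inequality follows from $(r^+)^2\ge r^2-2|r|\,|r^+-r|$.

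With probability $1-2^{-M}$, we have $\lambda>0$ and $r\ne0$. On this event, (2) forces $\gamma\le2|\mathbf x^T\widehat{\mathbf x}|$.

(a) Take $\widehat{\mathbf x}=(1-\epsilon)\mathbf x$.

(b) Let $N=2n$, and let $\mathbf A\in\mathbb R^{n\times N}$ have independent $\mathcal N(0,1/n)$ entries and columns $\mathbf a_j$. Let the unit vector $\mathbf x$ have first coordinate $0.4$ and all other coordinates equal. On input $\mathbf z$, one OMP iteration selects the $j$ maximizing $|\mathbf a_j^T\mathbf z|$ and returns $(\mathbf a_j^T\mathbf z/\|\mathbf a_j\|^2)\mathbf e_j$. This map commutes with scalar multiplication, so it has the required form, with $\widehat{\mathbf x}$ its output on $\mathbf{Ax}$.

The quantities $\mathbf a_j^T\mathbf{Ax}$ and $\|\mathbf a_j\|^2$ have means $\mathbf e_j^T\mathbf x$ and $1$. Each is an average of $n$ independent products of two standard Gaussians, so its fourth central moment is $\mathcal O(n^{-2})$. By Markov's inequality and a union bound, the largest deviation over $j$ tends to zero in probability. Hence $\|\widehat{\mathbf x}-0.4\,\mathbf e_1\|\to0$ in probability. It follows that $\|\widehat{\mathbf x}-\mathbf x\|\to\sqrt{0.84}<0.92$ and $2|\mathbf x^T\widehat{\mathbf x}|\to0.32$. $\square$
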